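# Algebraic decompositions of the completely positive cone exist only up to order five

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hildebrand showed that the copositive cone of any order can be partitioned into finitely many sets, each of which is both a union of relative interiors of faces and an open subset of a real algebraic set. He suggested carrying this analysis over to the completely positive cone $\mathcal{CP}^n$. We prove that $\mathcal{CP}^n$ has such a partition if and only if $n\le 5$. For $n\ge6$, even countably many sets with the two properties, disjoint or not, cannot cover the relative interiors of the exposed faces. The obstruction is an explicit family of polyhedral faces of $\mathcal{CP}^6$. Its Zariski closure contains points outside the cone which accumulate in the relative interior of every face of the family. For $n=5$ we construct a partition in which the entrywise positive matrices fall into 65 explicit sets.

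**Keywords:** completely positive matrix, copositive matrix, facial structure, algebraic sets

## 1 Introduction

A real symmetric $n\times n$ matrix is *completely positive* if it is a sum of matrices $xx^T$ with $x\in\mathbb R^n_+$. These matrices form the cone $\mathcal{CP}^n$. Its dual is the cone $\mathcal{COP}^n$ of *copositive* matrices, whose quadratic forms are nonnegative on $\mathbb R^n_+$.

In [8] Hildebrand partitioned $\mathcal{COP}^n$ into finitely many sets $S_{\mathcal E}$, indexed by extended minimal zero support sets. Each $S_{\mathcal E}$ is a union of relative interiors of faces, and each is open in an algebraic set. Either property alone can be achieved for every closed convex semi-algebraic cone. Together they say that the faces come in families which are locally described by equations only. At the end of [8] it is suggested to treat $\mathcal{CP}^n$ similarly, by grouping the faces complementary to those in a given $S_{\mathcal E}$.

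For $n\le4$ the cone $\mathcal{CP}^n$ consists of all nonnegative positive semi-definite matrices [11], so rank and zero pattern give a partition with both properties. For $n=5$ the closest earlier work is that of Pfeffer and Samper [12]. Building on the classification of the extreme rays of $\mathcal{COP}^5$ [6], they described the hypersurfaces containing the non-singular, entrywise positive part of the boundary. Zhang [15] showed that $\mathcal{CP}^5$ has non-exposed faces, so complementary faces do not exhaust this cone. For recent results on maximal faces in higher orders see [10].

Here we determine for which orders *any* partition with the two properties exists. The answer is $n\le5$. The threshold is thus one higher than that for facial exposedness, or for being a spectrahedral shadow [2], both of which fail at $n=5$.

Section 1.1 fixes the definitions and states the known results we use. In Section 2 we construct the obstruction for $n\ge6$ (Theorem 2.4) and apply it to the sets proposed in [8] (Corollary 2.5). In Section 3 we construct the partition for $n=5$ (Theorem 3.8), and in Section 3.1 we give examples. Section 4 lists open problems.

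### 1.1 Notations and definitions

We write $\mathcal S^n$ for the space of real symmetric matrices, $\langle A,X\rangle$ for the trace inner product, and $A\circ X$ for the entrywise product. A vector or matrix is *positive* if all its entries are positive. The letters $D,\Lambda$ denote positive definite diagonal matrices, and $e_j$ are the unit vectors. The *interior* $\operatorname{ri}\mathcal F$ of a face is always its relative interior. Algebraic sets are real, and "open" refers to the Euclidean topology.

**Definition 1.1.** A subset of a closed convex cone $K$ is *admissible* if it is a union of interiors of faces of $K$ and is open in some algebraic set, or equivalently, in its own Zariski closure. An *algebraic decomposition* of $K$ is a partition of $K$ into finitely many admissible sets.

By [8, Corollaries 2.3 and 3.5], $\mathcal{COP}^n$ has an algebraic decomposition for every $n$. We recall that every relatively open convex subset of $K$ lies in the interior of a single face [13, Theorem 18.2].

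Matrices of order 5 are indexed by $\mathbb Z_5$. A *triangle* is a set $\{j-1,j,j+1\}\subset\mathbb Z_5$. Define $T(\psi)\in\mathcal S^5$ by
$$T(\psi)_{jj}=1,\qquad T(\psi)_{j,j+1}=-\cos\psi_j,\qquad T(\psi)_{j-1,j+1}=\cos(\psi_{j-1}+\psi_j).$$
Then $H=T(0)$ is the Horn matrix. Let $\Psi$ be the set of positive vectors $\psi$ with $\sum_j\psi_j<\pi$. For $\psi\in\Psi$ define $J(\psi)\in\mathcal S^5$ by
$$J(\psi)_{jj}=\cot\psi_{j-1}+\cot\psi_j,\qquad J(\psi)_{j,j+1}=\frac1{\sin\psi_j},\qquad J(\psi)_{j-1,j+1}=0 .$$

A *zero* of a copositive matrix $A$ is a non-zero vector $x\ge0$ with $x^TAx=0$. We use the following facts from [6], see also [14].

- The matrices $H$ and $T(\psi)$, $\psi\in\Psi$, are copositive. Every extreme matrix of $\mathcal{COP}^5$ is positive semi-definite, or nonnegative, or equal up to a permutation of the indices to $DHD$ or to $DT(\psi)D$ with $\psi\in\Psi$.
- The zeros of $H$ are the non-zero nonnegative combinations of $e_{j-1}+e_j$ and $e_j+e_{j+1}$, for some $j$. The zeros of $T(\psi)$, $\psi\in\Psi$, are the positive multiples of the columns of $J(\psi)$.

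## 2 Failure of openness for $n\ge6$

In this section we construct a family of faces of $\mathcal{CP}^6$ depending rationally on a parameter $\omega$. The formulas remain meaningful at a distant value of $\omega$, where they produce matrices outside the cone. We show that these matrices come arbitrarily close to interior points of the faces.

Use the indices $-2,-1,0,1,2$, identified with $\mathbb Z_5$, and a sixth index $*$. The *reflection* exchanges $j$ with $-j$ and fixes $*$. Let $\mathcal X\subset\mathcal S^6$ be the 12-dimensional space of reflection-invariant matrices $Y$ with $Y_{1*}=0$.

Let $\omega=(\sigma;\eta)\in\mathbb R^7$, where $\eta=(x,y,p_1,p_2,q_1,q_2)$. Put $\kappa=1-\sigma^2$ and $r_i=\sigma p_i+\kappa q_i$. Define $A=A(\omega)\in\mathcal X$ by
$$\begin{gathered}
A_{00}=x^2,\qquad A_{**}=y^2,\qquad A_{0*}=-xy,\qquad A_{2*}=-yp_2,\qquad A_{0i}=xr_i,\\
A_{ij}=p_ip_j+\kappa q_iq_j,\qquad A_{i,-2}=p_ip_2-\kappa q_iq_2,\qquad A_{1,-1}=2r_1^2-p_1^2-\kappa q_1^2,
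\end{gathered}$$
where $i,j\in\{1,2\}$. Direct expansion gives the following values.

| vector $v$ | value $v^TA(\omega)v$ |
|---|---|
| $v^0=a_0e_0+\frac12(e_1+e_{-1})$ | $(a_0x+r_1)^2$ |
| $v^1=a_1e_0+e_1+b_1e_2$ | $(a_1\sigma x+p_1+b_1p_2)^2+\kappa(a_1x+q_1+b_1q_2)^2$ |
| $v^2=e_1+a_2e_2+b_2e_{-2}$ | $(p_1+(a_2+b_2)p_2)^2+\kappa(q_1+(a_2-b_2)q_2)^2$ |
| $v^3=e_*+a_3e_0$ | $(y-a_3x)^2$ |
| $v^4=e_*+a_4(e_2+e_{-2})$ | $(y-2a_4p_2)^2$ |

Suppose that
$$xyp_2q_2\kappa\,(p_2-\sigma q_2)\ne0. \tag{1}$$
Then the seven squared expressions vanish for exactly one choice of the coefficients $(a_0,a_1,b_1,a_2,b_2,a_3,a_4)$, and this choice is rational in $\omega$. Denote the resulting vectors by $v^j(\omega)$ and their reflections by $\bar v^j(\omega)$, and put
$$G_j(\omega)=\tfrac12\big(v^j(v^j)^T+\bar v^j(\bar v^j)^T\big)\in\mathcal X,\qquad N(\omega)=\operatorname{span}\{G_0(\omega),\dots,G_4(\omega)\}.$$
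Let $\Omega$ be the open set on which (1) holds and all seven coefficients are non-zero. It contains the two points
$$\omega^0=(\tfrac12;\,2,2,-2,1,-6,4),\qquad \omega^1=(-\tfrac{11}2;\,58,28,128,-1,-18,-4),$$
at which the coefficients are, respectively,
$$(\tfrac{11}4,1,1,\tfrac74,\tfrac14,1,1),\qquad(\tfrac{355}{116},\tfrac{265}{667},\tfrac{29}{23},\tfrac{247}4,\tfrac{265}4,\tfrac{14}{29},-14).$$

**Lemma 2.1.** *Let $\omega\in\Omega$ and $Y\in\mathcal X$. Then $Y\in N(\omega)$ if and only if $\omega$ is a critical point of the function $\langle A(\cdot),Y\rangle$.*

*Proof.* By the table, $\langle A(\cdot),G_j(\omega)\rangle$ is a combination of squares of functions vanishing at $\omega$. Hence $\omega$ is critical for every $Y\in N(\omega)$. The entries at $(1,-1)$, $(0,2)$, $(1,-2)$, $(0,*)$, $(2,*)$ show that the $G_j(\omega)$ are linearly independent, so $\dim N(\omega)=5$.

It remains to show that the differential of $A$ at $\omega$ has rank 7, since its image then has a 5-dimensional orthogonal complement in $\mathcal X$. The functions
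$$x^2,\quad xy,\quad yp_2,\quad p_1p_2,\quad \kappa q_2^2,\quad xr_2,\quad \kappa q_1q_2$$
are linear combinations of entries of $A$. Their Jacobian matrix is block triangular in the variables $x,y,p_2,p_1,(q_2,\sigma),q_1$. Its determinant is $\pm4x^3yp_2\kappa^2q_2^2(p_2-\sigma q_2)\neq0$. □

**Lemma 2.2.** *For $\omega$ near $\omega^0$, the matrices $vv^T$ with $v\in\{v^0,v^1,\bar v^1,v^2,\bar v^2,v^3,v^4\}$ generate an exposed face $\mathcal F(\omega)$ of $\mathcal{CP}^6$. If $X\in\mathcal F(\omega)$ and $\varepsilon>0$, then $X-\varepsilon I\notin\mathcal{CP}^6$.*

*Proof.* Near $\omega^0$ the seven coefficients are positive, as are $x,y,p_2,\kappa$ and $r_2-p_2$. Write in polar form
$$x(\sigma+i\sqrt\kappa)=d_0e^{i\varphi_0},\qquad -(p_1+i\sqrt\kappa\,q_1)=d_1e^{i\varphi_1},\qquad p_2+i\sqrt\kappa\,q_2=d_2e^{i\varphi_2}.$$
At $\omega^0$ these numbers are $1+i\sqrt3$, $2+3i\sqrt3$, $1+2i\sqrt3$. Hence $0<\varphi_0<\varphi_1<\varphi_2<\pi/2$ nearby. The submatrix of $A(\omega)$ indexed by $\mathbb Z_5$ equals $DT(\psi)D$, with $D_{jj}=d_{|j|}$ and
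$$\psi_0=\psi_{-1}=\varphi_1-\varphi_0,\qquad\psi_1=\psi_{-2}=\varphi_2-\varphi_1,\qquad\psi_2=\pi-2\varphi_2 .$$
These angles sum to $\pi-2\varphi_0$, so $\psi\in\Psi$. The submatrix is therefore copositive, and its zeros are the positive multiples of $v^0,v^1,\bar v^1,v^2,\bar v^2$.

Let $\tilde A$ be obtained from $A(\omega)$ by setting the entries at $(\pm1,*)$ to a large number $t$. On the index sets $\{1,-1,2\}$ and $\{2,*\}$ the matrix $A(\omega)$ is copositive without zeros. By compactness, the same holds for $\tilde A$ on $\{1,-1,2,*\}$ when $t$ is large, and by symmetry on $\{1,-1,-2,*\}$.

The vectors $\tilde Av^3$ and $\tilde Av^4$ vanish on the supports of $v^3$ and $v^4$, respectively. All their other entries are positive. For the entries $\pm1$ this is because $t$ is large, and the remaining ones are
$$(\tilde Av^3)_{\pm2}=y(r_2-p_2),\qquad(\tilde Av^4)_0=xy(r_2-p_2)/p_2 .$$

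Let $z\ge0$. Subtracting maximal multiples first of $v^3$ and then of $v^4$, we obtain $z=z'+\alpha v^3+\beta v^4$ with $\alpha,\beta\geq 0$ and $z'\ge0$, where either $z'_*=0$ or $z'_0=z'_2z'_{-2}=0$. All terms in
$$z^T\tilde Az=z'^T\tilde Az'+2\alpha\,z'^T\tilde Av^3+2\beta\,z'^T\tilde Av^4+2\alpha\beta\,(v^3)^T\tilde Av^4$$
are nonnegative, so $\tilde A$ is copositive.

Suppose the sum vanishes. If $z'\neq0$, then $z'$ is a zero of the $5\times5$ submatrix. Its support is a triangle, which forces $\alpha=\beta=0$. If $z'=0$, then $\alpha\beta=0$. Thus the zeros of $\tilde A$ are the positive multiples of the seven listed vectors, and $\tilde A$ exposes $\mathcal F(\omega)$. Finally, $\langle\tilde A,X-\varepsilon I\rangle=-\varepsilon\operatorname{tr}\tilde A<0$. □

For $\omega$ near $\omega^0$, every combination of the $G_j(\omega)$ with positive coefficients lies in $\operatorname{ri}\mathcal F(\omega)$. Put
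$$X(\omega,\lambda)=\lambda G_0(\omega)+G_1(\omega)+\dots+G_4(\omega),\qquad X^\star=X(\omega^0,\tfrac23).$$

**Lemma 2.3.** *There are a continuous function $h:\mathcal X\to\mathbb R$ and an open ball $U\subset\mathcal X$ around $X^\star$ such that*

*(i) $h(X(\omega^0,\lambda))$ has the sign of $\frac23-\lambda$ for all $\lambda>0$;*

*(ii) every $Y\in U$ with $h(Y)=0$ lies in $N(\omega)$ for some $\omega\in\Omega$.*

*Proof.* The entries of $A$ are quadratic forms in $\eta$. Define $B(Y,\sigma)\in\mathcal S^6$ by $\eta^TB(Y,\sigma)\eta=\langle A(\sigma;\eta),Y\rangle$, and set
$$h(Y)=\min_{-6\le\sigma\le-5}\det B(Y,\sigma).$$
For $Y=X(\omega^0,\lambda)$ the table gives
$$\eta^TB(Y,\sigma)\eta=\lambda\ell_0^2+\ell_1^2+\ell_2^2+\ell_3^2+\ell_4^2+\kappa(\ell_5^2+\ell_6^2),$$
where $\ell_0=\frac{11}4x+\sigma p_1+\kappa q_1$ and
$$\begin{aligned}\ell_1&=\sigma x+p_1+p_2,&\ell_2&=p_1+2p_2,&\ell_3&=y-x,\\ \ell_4&=y-2p_2,&\ell_5&=x+q_1+q_2,&\ell_6&=q_1+\tfrac32q_2.\end{aligned}$$
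The map $\eta\mapsto(\ell_1,\dots,\ell_6)$ has determinant $\pm(\sigma-\frac12)$. Moreover, $\ell_0=\sum_{k=1}^6c_k\ell_k$ with
$$c=\big(3\sigma+\tfrac12,\ -2\sigma-\tfrac12,\ \tfrac\sigma2+\tfrac14,\ -\tfrac\sigma2-\tfrac14,\ 3\kappa,\ -2\kappa\big)^T .$$
In the variables $\ell_1,\dots,\ell_6$ the form has the matrix $\operatorname{diag}(1,1,1,1,\kappa,\kappa)+\lambda cc^T$. The determinant formula for a rank one update yields
$$\det B(X(\omega^0,\lambda),\sigma)=\kappa^2\big(\sigma-\tfrac12\big)^2\Big(1-\tfrac32\lambda+\tfrac\lambda2\big(\sigma+\tfrac{11}2\big)^2\Big). \tag{2}$$
This proves (i).

At $\lambda=\frac23$, $\sigma=-\frac{11}2$ the matrix is a singular rank one update of an invertible matrix. Its kernel is therefore a line, spanned by $(\ell_1,\dots,\ell_6)=12\,(-16,\frac{21}2,-\frac52,\frac52,3,-2)$. In the original variables this is $\eta^1=(58,28,128,-1,-18,-4)$, the $\eta$-part of $\omega^1$.

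To prove (ii), let $Y_k\to X^\star$ with $h(Y_k)=0$, and let the minimum be attained at $\sigma_k$. By (2) we have $\sigma_k\to-\frac{11}2$. For large $k$ the matrix $B(Y_k,\sigma_k)$ then has co-rank 1, and we may choose kernel vectors $\eta_k\to\eta^1$. Its adjugate is a non-zero multiple of $\eta_k\eta_k^T$. Since $\sigma_k$ is an interior minimizer, the derivative of the determinant vanishes there, and so
$$\eta_k^T\,\partial_\sigma B(Y_k,\sigma_k)\,\eta_k=0 .$$
Hence $\omega_k=(\sigma_k;\eta_k)$ is a critical point of $\langle A(\cdot),Y_k\rangle$. As $\omega_k\to\omega^1\in\Omega$, Lemma 2.1 gives $Y_k\in N(\omega_k)$ for large $k$. Thus (ii) holds for a small enough ball. □

**Theorem 2.4.** *Let $n\ge6$. No countable family of admissible subsets of $\mathcal{CP}^n$ covers the interiors of all exposed faces. In particular, $\mathcal{CP}^n$ has no algebraic decomposition.*

*Proof.* Embed $\mathcal S^6$ in $\mathcal S^n$ by padding with zeros. Then $\mathcal{CP}^n\cap\mathcal S^6=\mathcal{CP}^6$, and $\mathcal F(\omega)$ is exposed in $\mathcal{CP}^n$ by $\tilde A\oplus I_{n-6}$.

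Choose $0<\lambda_-<\frac23<\lambda_+$ with $X(\omega^0,\lambda_\pm)\in U$. Let $O\subset\Omega$ be an open ball around $\omega^0$ on which Lemma 2.2 applies and on which
$$X(\omega,\lambda_\pm)\in U,\qquad h(X(\omega,\lambda_-))>0>h(X(\omega,\lambda_+)).$$

Suppose a cover exists. Each $\operatorname{ri}\mathcal F(\omega)$, $\omega\in O$, is contained in one of its members. By Baire's theorem there is a member $S$ for which
$$O'=\{\omega\in O\mid\operatorname{ri}\mathcal F(\omega)\subset S\}$$
is dense in some open ball. Let $Z$ be the Zariski closure of $S$. If a polynomial $f$ vanishes on $S$, then the rational function $f(\sum_j\mu_jG_j(\omega))$ vanishes for all $\omega\in O'$ and all positive $\mu$. It therefore vanishes identically, and $N(\omega)\subset Z$ for every $\omega\in\Omega$. By Lemma 2.3, $Z$ contains all zeros of $h$ in $U$.

Fix $\omega\in O'$. For small $\varepsilon>0$ the segment
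$$\{X(\omega,\lambda)-\varepsilon I_6\mid\lambda_-\le\lambda\le\lambda_+\}$$
lies in $U$, and $h$ has opposite signs at its ends. It thus contains a point $Y_\varepsilon\in Z$. By Lemma 2.2 this point is not completely positive, so it is not in $S$. As $\varepsilon\to0$, a subsequence of the $Y_\varepsilon$ converges to some $X(\omega,\lambda)\in\operatorname{ri}\mathcal F(\omega)\subset S$. Hence $S$ is not open in $Z$, a contradiction. □

Let $S^*_{\mathcal E}\subset\mathcal{CP}^n$ be the union of the interiors of the faces complementary to the faces in $S_{\mathcal E}$, as proposed in [8].

**Corollary 2.5.** *For every $n\ge6$ some set $S^*_{\mathcal E}$ is not open in any algebraic set, and is not even a countable union of admissible sets.*

*Proof.* The face exposed by a copositive matrix is complementary to the minimal face of that matrix. So the finitely many sets $S^*_{\mathcal E}$ cover the interiors of all exposed faces, and Theorem 2.4 applies. □

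## 3 Decomposition of $\mathcal{CP}^5$

In this section we show that the bound $n\ge6$ is sharp. We treat matrices with a zero entry first, by a reduction to the main result of [8].

**Lemma 3.1.** *Let $K=\bigcap_{i=1}^mL_i^{-1}(K_i)$, where the $L_i$ are linear maps and the cones $K_i$ have algebraic decompositions. Then the non-empty sets $\bigcap_iL_i^{-1}(S_i)$, with $S_i$ a member of the decomposition of $K_i$, form an algebraic decomposition of $K$.*

*Proof.* Openness in an algebraic set is preserved by linear pre-images and finite intersections. For a face $\mathcal F$ of $K$, the set $L_i(\operatorname{ri}\mathcal F)$ is relatively open and convex, so it lies in a single $S_i$. □

The positive semi-definite cone is decomposed by rank, and $\mathbb R_+$ by sign. This settles the orders $n\le4$.

There are 12 cyclic orders $\tau$ on five indices, up to reversal. Each is determined by its triangles, because the adjacent pairs are those lying in two triangles. A superscript $\tau$ indicates that an object is formed with respect to $\tau$ in place of the standard order.

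Separation from $\mathcal{CP}^5$ of matrices with a zero entry was studied in [3]. We need the following description.

**Lemma 3.2.** *Let $X\in\mathcal S^5$ have a zero off-diagonal entry. Then $X\in\mathcal{CP}^5$ if and only if $X$ is nonnegative and positive semi-definite and $H^\tau\circ X$ is copositive for all $\tau$.*

*Proof.* Necessity follows from $d^T(H\circ X)d=\langle DHD,X\rangle$, where $D=\operatorname{diag}(d)$.

For sufficiency, let the zero be at position $(1,2)$, and let $C=\{Y\in\mathcal{CP}^5\mid Y_{12}=0\}$. The matrix
$$X_0=I+\sum(e_i+e_j)(e_i+e_j)^T,$$
summed over all pairs $\{i,j\}\ne\{1,2\}$, is an interior point of $C$ in the hyperplane $Y_{12}=0$. Suppose $X\notin C$ satisfies the conditions. Then the open segment from $X_0$ to $X$ contains a relative boundary point $Y$ of $C$. This point is positive definite, has the zero pattern of $X_0$, and satisfies $\langle DH^\tau D,Y\rangle>0$ for all $D,\tau$. Choose $A\in\mathcal S^5$ nonnegative on $C$ with $\langle A,Y\rangle=0<\langle A,X_0\rangle$.

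The form of $A$ is nonnegative on vectors $z\ge0$ with $z_1z_2=0$. We are free to set $A_{12}=\sqrt{A_{11}A_{22}}$, and this makes $A$ copositive [9]. Indeed, if $A_{11}A_{22}>0$, the form is affine along the direction $\sqrt{A_{22}}\,e_1-\sqrt{A_{11}}\,e_2$, which reduces the claim to $z_1z_2=0$. If one of the two diagonal entries vanishes, its row is nonnegative and can be discarded.

Write $A$ as a sum of extreme matrices of $\mathcal{COP}^5$. All are orthogonal to $Y$, and one is not orthogonal to $X_0$. By the properties of $Y$, that one must have the form $DT(\psi)^\tau D$ with $\psi\in\Psi$. Since $Y$ is non-singular, all five zeros of this matrix occur in a factorization of $Y$. Then $Y$ is positive, contradicting $Y_{12}=0$. □

We now turn to positive matrices. Let $\mathcal J\subset\mathcal S^5$ consist of the matrices with positive entries at $(j,j)$ and $(j,j\pm1)$ and zeros elsewhere. Write $\hat Y=H\circ Y$. For $J\in\mathcal J$, the Perron–Frobenius theorem shows that the least eigenvalue of $\hat J$ is simple and has a positive eigenvector. In particular,
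$$\hat J\text{ has a positive kernel vector}\iff\hat J\succeq0\text{ and }\det\hat J=0. \tag{3}$$
Let $E_\pm$ be the matrix with columns $e_j\pm e_{j+1}$. Since 5 is odd, $E_+$ is invertible. Define
$$\begin{aligned}
\mathcal P_r&=\{VV^T\mid V\text{ positive},\ \operatorname{rk}V=r\},&&r=1,\dots,5,\\
\mathcal H_r&=\{DE_+ME_+^TD\mid M\in\mathcal J,\ \hat M\succeq0,\ \operatorname{rk}\hat M=r\},&&r=4,5,\\
\mathcal T_r&=\{J\Lambda J\mid J\in\mathcal J,\ J\succeq0,\ \hat J\not\succeq0,\ \operatorname{rk}J=r\},&&r=3,4,5.
\end{aligned}$$
Here $V$ has five rows and any number of columns. Denote the respective unions over $r$ by $\mathcal P,\mathcal H,\mathcal T$.

The set $\mathcal P_5$ is the interior of the cone, cf. [5]. The representation of $\mathcal H$ is based on [4, 14], and $\mathcal H$ and $\mathcal T_5$ correspond to the Horn and Hildebrand loci of [12].

**Lemma 3.3.** *The sets $\mathcal P_r$ are admissible, and $\mathcal P$ is open in the positive semi-definite cone. Every positive $X\in\mathcal{CP}^5\setminus\mathcal P$ is a limit of positive, non-singular boundary points of $\mathcal{CP}^5$.*

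*Proof.* Let $X=VV^T$ with $V$ positive. By splitting columns we may assume $V$ has at least five of them. Then $V=X^{1/2}R$ with $RR^T=I$. For $Y\succeq0$ near $X$ the factor $Y^{1/2}R$ is positive, so $Y\in\mathcal P$. A symmetric matrix of rank at most $r$ near a point of $\mathcal P_r$ is positive semi-definite of rank $r$. Hence $\mathcal P_r$ is open in the set of matrices of rank at most $r$.

Let $L\subset\mathbb R^5$ be a subspace containing a positive vector, and let $\mathcal S(L)$ be the space of symmetric matrices with range in $L$. The elements of $\mathcal P$ with range $L$ form an open convex subset of $\mathcal S(L)$. It is dense in the face $\mathcal{CP}^5\cap\mathcal S(L)$, because every nonnegative vector in $L$ is a limit of positive ones. It is therefore the interior of this face, and $\mathcal P_r$ is admissible.

Now let $X\in\mathcal{CP}^5\setminus\mathcal P$ be positive, with range $L$. By the above, $X$ is a limit of matrices in $\mathcal S(L)\setminus\mathcal{CP}^5$, and these are eventually positive semi-definite. Adding small multiples of $I$ makes them positive definite and keeps them outside $\mathcal{CP}^5$. Join them by segments to interior points of $\mathcal{CP}^5$ converging to $X$. These segments contain the required boundary points. □

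**Lemma 3.4.** *The set $\mathcal H$ consists of the positive matrices in $\mathcal{CP}^5$ which are orthogonal to some $DHD$. It is closed in the set of positive matrices. The sets $\mathcal H_4,\mathcal H_5$ are disjoint and admissible.*

*Proof.* The face orthogonal to $D^{-1}HD^{-1}$ consists of the matrices $X=DE_+ME_+^TD$, where $M$ is a sum of matrices $vv^T$ with $v\ge0$ supported on an adjacent pair. Such an $M$ satisfies $\hat M\succeq0$. Since $(E_+ME_+^T)_{j,j+2}=M_{j,j+1}$, the matrix $X$ is positive exactly when $M\in\mathcal J$.

Conversely, let $M\in\mathcal J$ and $\hat M\succeq0$. Then $\operatorname{rk}\hat M\ge4$. Scaling by the positive eigenvector of $\hat M$ makes $M$ diagonally dominant, so $M$ is a sum of the above kind. This proves the first assertion. Positivity of $X$ and the rank of $\hat M$ are constant on the interior of each subface, so each $\mathcal H_r$ is a union of interiors of faces.

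Every zero $z$ of $DHD$, $D=\operatorname{diag}(d)$, satisfies $d_{j+1}z_{j-1}z_{j+1}\le d_jz_{j-1}z_j$. Hence a completely positive $X$ orthogonal to $DHD$ satisfies
$$d_{j+1}X_{j-1,j+1}\le d_jX_{j-1,j}\qquad\text{for all }j.$$
Along a sequence in $\mathcal H$ with a positive limit, all ratios $d_i/d_j$ thus stay bounded. A subsequence of the normalized vectors $d$ has a positive limit, and closedness follows.

For $X=DE_+ME_+^TD\in\mathcal H$ we have $\hat X=DE_-\hat ME_-^TD$, as one checks on each summand $vv^T$. The range of $E_-^T$ consists of vectors with sum zero, so by (3) it meets $\ker\hat M$ trivially. Thus $\hat X\succeq0$ has a one-dimensional kernel, spanned by the diagonal of $D^{-1}$.

For $Y\in\mathcal S^5$ let $g(Y)$ be the first column of the adjugate of $\hat Y$, and define the polynomial map
$$M(Y)=E_+^{-1}\operatorname{diag}(g(Y))\,Y\operatorname{diag}(g(Y))\,E_+^{-T}.$$
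Then $g(X)$ is positive and $M(X)$ is a positive multiple of $M$. Hence $\mathcal H_4\cap\mathcal H_5=\emptyset$, and $\mathcal H_r$ lies in the algebraic set given by
$$M(Y)_{j,j+2}=0\ \text{ for all }j,\qquad\operatorname{rk}\widehat{M(Y)}\le r .$$
If $Y$ lies in this set and is close to $X\in\mathcal H_r$, then $g(Y)$ is positive, $M(Y)\in\mathcal J$, and $\widehat{M(Y)}$ is positive semi-definite of rank $r$. So $Y\in\mathcal H_r$. □

To treat $\mathcal T$ we use periodic difference equations, which were applied to zeros of copositive matrices in [7]. For $Y\in\mathcal S^5$ define an operator on sequences $\xi:\mathbb Z\to\mathbb C$ by
$$(\mathcal L_Y\xi)_j=\sum_{k=-2}^2(-1)^kY_{j,j+k}\,\xi_{j+k}.$$
Let $\mathcal V_\theta$ be the space of sequences with $\xi_{j+5}=e^{i\theta}\xi_j$, with the Hermitian product taken over one period. The operator $\mathcal L_Y$ is self-adjoint on $\mathcal V_\theta$. On $\mathcal V_0$ it is represented by $\hat Y$. On $\mathcal V_\pi$, after multiplying $\xi_j$ by $(-1)^j$, it is represented by $Y$.

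For $J\in\mathcal J$ the recurrence $\mathcal L_J\xi=0$ has a two-dimensional solution space. In particular, $\operatorname{rk}J\ge3$. The Wronskian $J_{j,j+1}(\xi_j\zeta_{j+1}-\xi_{j+1}\zeta_j)$ of two solutions does not depend on $j$, and it is non-zero if they are independent.

**Lemma 3.5.** *A matrix $J\in\mathcal J$ satisfies $J\succ0$ and $\hat J\not\succeq0$ if and only if $J=DJ(\psi)D$ with $\psi\in\Psi$. In this case $\ker\mathcal L_J$ is spanned by a sequence in $\mathcal V_\theta$ and its conjugate, where $\theta=\sum_j\psi_j$. Consequently, $\mathcal T_5$ consists of the non-singular matrices in $\mathcal{CP}^5$ orthogonal to some $DT(\psi)D$ with $\psi\in\Psi$.*

*Proof.* Let $J=J(\psi)$. A sequence with $\xi_{j+1}=e^{i\psi_j}\xi_j$ solves $\mathcal L_J\xi=0$, and so does its conjugate. As $0<\theta<\pi$, there is no non-zero solution in $\mathcal V_\pi$, so $J$ is non-singular. If all angles equal $\alpha<\pi/5$, the eigenvalues of $J$ are $2(\cos\alpha+\cos\frac{2\pi k}5)/\sin\alpha>0$. Since $\Psi$ is connected, $J\succ0$ throughout. The entries of $\hat J$ have the negative sum $2\sum_j(\cos\psi_j-1)/\sin\psi_j$, so $\hat J\not\succeq0$. These conclusions are preserved by diagonal scaling.

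Conversely, let $J\succ0$ and $\hat J\not\succeq0$. The least eigenvalue of $\mathcal L_J$ on $\mathcal V_\theta$ is negative at $\theta=0$ and positive at $\theta=\pi$. So there is a non-zero solution $\xi\in\mathcal V_\theta$ for some $\theta\in(0,\pi)$, and it is independent of $\bar\xi$. After scaling $\xi$, and conjugating it if necessary, the Wronskian gives
$$J_{j,j+1}\operatorname{Im}(\bar\xi_j\xi_{j+1})=1\qquad\text{for all }j.$$
Put $\psi_j=\arg(\xi_{j+1}/\xi_j)\in(0,\pi)$. This relation and the real part of $\bar\xi_j(\mathcal L_J\xi)_j=0$ yield
$$J_{j,j+1}|\xi_j||\xi_{j+1}|=\frac1{\sin\psi_j},\qquad J_{jj}|\xi_j|^2=\cot\psi_{j-1}+\cot\psi_j .$$
Suppose $\sum_j\psi_j\ge\pi$, and choose $0<\psi_j'\le\psi_j$ with sum $\pi$. A sequence with moduli $|\xi_j|$ and phase increments $\psi'_j$ lies in $\mathcal V_\pi$. On it the form of $\mathcal L_J$ equals $2\sum_j(\cos\psi_j-\cos\psi_j')/\sin\psi_j\le0$, contradicting $J\succ0$. Hence $\psi\in\Psi$.

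The last assertion follows from the description of the zeros of $T(\psi)$. □

**Lemma 3.6.** *The closure of $\mathcal T_5$ contains $\mathcal T$, and every positive matrix in this closure lies in $\mathcal T\cup\mathcal H$.*

*Proof.* For the first claim replace $J$ by $J+\varepsilon I$.

For the second, let $J_k\Lambda_kJ_k\in\mathcal T_5$ converge to a positive matrix $X$, normalized by $(\Lambda_k)_{00}=1$. The factors $V_k=J_k\Lambda_k^{1/2}$ are bounded, so we may assume $V_k\to V$. We have $V_{j-1,j}V_{j+1,j}=X_{j-1,j+1}>0$. Therefore the ratios
$$\frac{(\Lambda_k)_{j+1,j+1}}{(\Lambda_k)_{jj}}=\frac{(V_k)_{j,j+1}^2}{(V_k)_{j+1,j}^2}$$
have positive limits. It follows that $\Lambda_k\to\Lambda\succ0$ and $J_k\to J\succeq0$, with all $J_{j,j+1}>0$. Thus $J\in\mathcal J$ and $X=J\Lambda J$, and $\hat J$ is not positive definite.

If $\hat J\not\succeq0$, then $X\in\mathcal T$. Otherwise (3) gives a positive $d$ with $\hat Jd=0$. This equation says that the columns of $J$ are zeros of $DHD$ for $D=\operatorname{diag}(d)$. Hence $X\in\mathcal H$. □

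**Lemma 3.7.** *Each $\mathcal T_r$ is open in its Zariski closure.*

*Proof.* We recover $J$ and $\Lambda$ rationally from $Y=J\Lambda J\in\mathcal T_r$, under the normalization $J_{01}=1$.

Since $Y$ is positive, $\ker\mathcal L_Y$ has dimension 4, with coordinates $\xi_0,\dots,\xi_3$. The shift by five places acts on it by a matrix $\Phi=\Phi(Y)$ with entries rational in $Y$. We have $\mathcal L_Y=\mathcal L_J\Lambda\mathcal L_J$, where $\Lambda$ acts by periodic multiplication. So $W=\ker\mathcal L_J$ is an invariant plane, and $\Lambda\mathcal L_J$ induces an isomorphism $\ker\mathcal L_Y/W\to W$ commuting with the shift. Hence $\operatorname{tr}\Phi|_W=\frac12\operatorname{tr}\Phi$. The shift preserves the Wronskian, so $\det\Phi|_W=1$. Put
$$Q(Y)=\begin{cases}\Phi+I,&r=3,\\ \Phi^2-\frac12(\operatorname{tr}\Phi)\,\Phi+I,&r=4,5.\end{cases}$$

We claim that $\ker Q(Y)=W$. On each $\mathcal V_\theta$ the operators $\mathcal L_Y$ and $\mathcal L_J$ have the same kernel, because $\mathcal L_J$ is self-adjoint and $\Lambda\succ0$. Thus every eigenvector of $\Phi$ with an eigenvalue of modulus 1 lies in $W$. Also $\dim\ker(\Phi+I)=5-r$.

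- For $r=3$ these two facts give the claim.
- For $r=4$ the shift on $W$ has the double eigenvalue $-1$. So $Q=(\Phi+I)^2$ annihilates $W$, and its kernel has dimension at most 2.
- For $r=5$ Lemma 3.5 gives $Q=(\Phi-e^{i\theta}I)(\Phi-e^{-i\theta}I)$ with $0<\theta<\pi$. Its kernel contains $W$ and is spanned by eigenvectors with eigenvalues $e^{\pm i\theta}$.

Fix $X\in\mathcal T_r$ and a non-zero $2\times2$ minor of $Q(X)$. Wherever this minor is non-zero on $\mathcal T_r$, Cramer's rule and the recurrence give a basis $\xi,\zeta$ of $W$ whose terms are real rational functions of $Y$. With $w_{a,b}=\xi_a\zeta_b-\xi_b\zeta_a$ we obtain
$$J_{j,j+1}=\frac{w_{0,1}}{w_{j,j+1}},\qquad J_{jj}=\frac{w_{0,1}\,w_{j-1,j+1}}{w_{j-1,j}\,w_{j,j+1}},\qquad\Lambda_{jj}=\frac{Y_{j-1,j+1}}{J_{j-1,j}J_{j,j+1}}$$
for $j=0,\dots,4$. These formulas define rational maps $J(Y),\Lambda(Y)$ on $\mathcal S^5$ whose denominators do not vanish at $X$.

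Consider the conditions $Y=J(Y)\Lambda(Y)J(Y)$ and $\operatorname{rk}J(Y)\le r$. After multiplication by a high power of all denominators used, they become polynomial equations valid on the whole of $\mathcal T_r$, and hence on its Zariski closure. For a solution $Y$ close to $X$ we have $\Lambda(Y)\succ0$, $J(Y)\in\mathcal J$ and $\widehat{J(Y)}\not\succeq0$, and $J(Y)$ is positive semi-definite of rank $r$. Thus $Y\in\mathcal T_r$. □

**Theorem 3.8.** *The 65 sets $\mathcal P_r$, $\mathcal H^\tau_r$, $\mathcal T^\tau_r$ are admissible and partition the positive matrices in $\mathcal{CP}^5$. They extend to an algebraic decomposition of $\mathcal{CP}^5$.*

*Proof.* A positive non-singular boundary point is orthogonal to an extreme copositive matrix, which can be neither nonnegative nor positive semi-definite. The point therefore lies in some $\mathcal H^\tau$ or $\mathcal T_5^\tau$. By Lemmas 3.3, 3.4 and 3.6, the 65 sets cover all positive matrices in $\mathcal{CP}^5$.

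The matrices $H$ and $T(\psi)$ have no positive zeros, so $\mathcal P$ meets no $\mathcal H^\tau$ or $\mathcal T_5^\tau$. By its openness and Lemma 3.6 it meets no $\mathcal T^\tau$ either.

A matrix in $\mathcal H^\tau\cup\mathcal T^\tau$ has a completely positive factorization in which each triangle of $\tau$ occurs as a support. It can therefore lie in $\mathcal H^{\tau'}$ only if $\tau'=\tau$. If $J\Lambda J\in\mathcal T$ were orthogonal to $DHD$, $D=\operatorname{diag}(d)$, we would have $\hat Jd=0$, contradicting (3). So each $\mathcal P_r$ and each $\mathcal H_r^\tau$ is admissible and disjoint from all the other sets.

Let $\mathcal F$ be a face whose interior meets $\mathcal T_r^{\tau'}$. Rank and positivity are constant on $\operatorname{ri}\mathcal F$. By the preceding paragraphs, $\operatorname{ri}\mathcal F\subset\bigcup_\tau\mathcal T_r^\tau$. The linear hull of $\mathcal F$ is irreducible, so for some $\tau$ the set $\operatorname{ri}\mathcal F\cap\mathcal T_r^\tau$ is Zariski dense in it. This set is then open in $\operatorname{ri}\mathcal F$ by Lemma 3.7, and it is closed in $\operatorname{ri}\mathcal F$ by Lemma 3.6. By connectedness, $\operatorname{ri}\mathcal F\subset\mathcal T_r^\tau$.

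Passing to limits, every element of $\mathcal F$ is a sum of five matrices $vv^T$ with $v$ supported in a triangle of $\tau$. But $\mathcal F$ contains rank one matrices whose supports are the triangles of $\tau'$. Hence $\tau'=\tau$. The sets $\mathcal T_r^\tau$ are thus pairwise disjoint and admissible.

It remains to treat matrices with a zero entry. Every such matrix in $\mathcal{CP}^5$ has a zero off-diagonal entry. By Lemmas 3.1 and 3.2, and the decomposition of $\mathcal{COP}^5$ from [8], each face $\{X\in\mathcal{CP}^5\mid X_{ij}=0\}$, $i\ne j$, has an algebraic decomposition whose members have constant zero pattern. Order the off-diagonal positions. From the decomposition for $(i,j)$ keep the members whose first off-diagonal zero is at $(i,j)$. These sets are admissible in $\mathcal{CP}^5$ and complete the partition. □

Together with Theorem 2.4 this gives the announced result.

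**Corollary 3.9.** *The cone $\mathcal{CP}^n$ has an algebraic decomposition if and only if $n\le5$.*

### 3.1 Examples

*Circulant matrices of order 5:* Let $J=aI+C$, where $C$ is the adjacency matrix of the 5-cycle, and let $\phi=(1+\sqrt5)/2$. Then $J^2$ lies in $\mathcal T_3$ for $a=\phi$, in $\mathcal T_5$ for $\phi<a<2$, and in $\mathcal H_4$ for $a=2$. For small $\varepsilon>0$ the square of $\phi I+C+\varepsilon e_0e_0^T$ lies in $\mathcal T_4$.

*The crossing point of order 6:* With the indices ordered as $-2,-1,0,1,2,*$, the matrix of Lemma 2.3 is
$$X^\star=\frac1{48}\begin{pmatrix}147&66&24&6&69&48\\66&56&68&8&6&0\\24&68&338&68&24&48\\6&8&68&56&66&0\\69&6&24&66&147&48\\48&0&48&0&48&96\end{pmatrix}.$$
Its coordinates in the basis $G_j(\omega^0)$ of $N(\omega^0)$ are $(\frac23,1,1,1,1)$. It also lies in $N(\omega^1)$, with coordinates $(\frac23,\frac{529}{265},\frac1{265},\frac{29}{14},-\frac1{14})$ in the basis $G_j(\omega^1)$.

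## 4 Open problems

The two constructions leave the following questions open.

- The matrices in the faces $\mathcal F(\omega)$ have zero entries. Can the positive matrices in $\mathcal{CP}^6$ be partitioned into finitely many admissible sets?
- What is the least number of sets in an algebraic decomposition of $\mathcal{CP}^5$?
- By [8] and Theorem 2.4, having an algebraic decomposition is not preserved by duality. Is there an intrinsic characterization of the convex semi-algebraic cones which have one?

The classification of the extreme rays of $\mathcal{COP}^6$ in [1] is a natural starting point for the first question.
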